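# Lower Bounds for Locating a Smooth Semi-Obnoxious Object in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider placing an object among $n$ attracting and repelling points so as to minimize, to absolute accuracy $\varepsilon$, a normalized signed sum of distances. The object is either a circumference of variable radius, or any fixed noncircular smooth Jordan curve or region under rigid motions. For each such object we prove two unconditional worst-case bounds. Methods that linearize the convex part of a difference of convex (DC) decomposition need $\Omega(\varepsilon^{-3/2})$ cuts, whatever decompositions they use. Linear programs whose feasible region is independent of the demand need $\varepsilon^{-3/2+o(1)}$ inequalities. Moreover, no algorithm runs in time $O(n^{3-\eta}+\varepsilon^{-3/2+\eta})$ with $\eta>0$, unless exhaustive search can be beaten exponentially for CNF satisfiability with polynomially many clauses of unbounded width. For smooth convex regions and for the circumference, we give a randomized algorithm using $O(n+\varepsilon^{-3/2-\delta})$ real operations for every $\delta>0$.

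*Key words:* location of objects; DC optimization; lower bounds; extended formulations

## 1. Introduction.

A rigid object in the plane has three degrees of freedom, and the cost of a placement is seldom a convex function of them. Blanquero, Carrizosa, and Hansen [5] showed that this cost has an explicit DC decomposition for convex sets, their boundaries, and many other shapes. They then solved the resulting problems with the covering method of [4]. A Lipschitz convex function on a three-dimensional box is within $\varepsilon$ of a maximum of $O(\varepsilon^{-3/2})$ affine minorants (Dudley [9]), so that many cuts certify an $\varepsilon$-optimal placement.

One could hope to do much better. The shape is fixed and may be as simple as an ellipse, and the demand is spread over only two dimensions, so these objectives are very special DC functions. We show that, for the semi-obnoxious minisum criterion, the exponent $3/2$ nevertheless cannot be lowered. The following statements hold for *every* smooth Jordan curve or region that is not circular, and for the circumference of variable radius used in [5, Example 6.3], with the parameters confined to a box.

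- Any certificate made of DC cuts needs $\Omega(\varepsilon^{-3/2})$ of them in the worst case, even if each cut uses its own decomposition (Proposition 5.1).
- Any linear program in which the demand enters only through the objective needs $\varepsilon^{-3/2+o(1)}$ inequalities (Proposition 5.3).
- Any algorithm with running time $O(n^{3-\eta}+\varepsilon^{-3/2+\eta})$ would decide CNF formulas with $V$ variables and polynomially many clauses in time $O(2^{(1-\eta/6)V})$ (Proposition 5.4).

What can be improved is the cost of scanning all the points at every cut. For smooth convex regions and for the circumference, $O(n+\varepsilon^{-3/2-\delta})$ operations suffice in total (Proposition 6.2).

Earlier lower bounds are of two kinds. Oracle bounds (Nemirovski and Yudin [17]) hide a narrow well in an arbitrary function, and do not apply to an explicitly given location problem. The others are reductions.

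In Barequet and Har-Peled [2], polygon containment is shown to be 3SUM-hard by means of comb-shaped polygons. In Künnemann and Nusser [14], a cubic bound is derived from 5SUM when scaling is also allowed and both polygons are part of the input. For a specially designed polygon of constant size, their bounds are quadratic.

In Matheny and Phillips [15], the signed weight of a half-space in $\mathbb R^d$ is maximized in time $n+\varepsilon^{-d}$, up to logarithmic factors, and lower bounds for $d=2$ are derived from 3SUM and from all-pairs shortest paths. We know of no earlier lower bound, conditional or not, that applies to every fixed smooth noncircular shape.

The hypotheses behind these reductions were refuted in 2026 [1, 7]; see also Fischer [11] on geometric hardness beyond 3SUM. The exponential time hypothesis, and with it its strong form, was refuted as well; see [18]. Both concern clauses of bounded width. Our reduction starts from clauses of unbounded width, for which we know of no exponential improvement on exhaustive search. The first two bounds above need no hypothesis.

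The main step (Proposition 4.1) embeds in the location objective any short sum of low-arity functions of about $\frac32\log_2(1/\varepsilon)$ bits. Storing bits as residues modulo primes is a classical device (Stockmeyer and Meyer [21]). The difficulty here is that the shape is not ours to design, and restricting the motion enough to make it linear would spoil the exponent. We use instead the fact that the heights of any smooth curve over nearby, equally spaced abscissas almost satisfy linear relations with integer coefficients.

Section 2 fixes the model, and §3 describes how demand points detect the height of a curve. The embedding is given in §4, the lower bounds in §5, and the algorithm in §6.

## 2. The location model.

A *placement* is a point $t$ of a box $\Gamma\subset\mathbb R^3$. We write $S(t)$ for the placed object and $\Phi(a,t)$ for the Euclidean distance from $a$ to $S(t)$. One of the following families is fixed throughout.

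- **(A) Rigid object.** $S$ is a regular $C^\infty$ Jordan curve other than a circumference, or the closed region bounded by such a curve. For $t=(u,\alpha)$, the set $S(t)$ is $S+u$ rotated by $\alpha$ about the origin. Here $\Gamma=U\times[0,2\pi]$, where $U$ is a box whose interior contains $-S$.
- **(B) Circumference.** For $t=(C,R)\in\Gamma=[-2,2]^2\times[1/2,2]$, the set $S(t)$ is the circumference with center $C$ and radius $R$.

A *demand* consists of points $a_1,\dots,a_n\in[-1,1]^2$ and real weights with $\sum_i|w_i|\le1$. Positive weights attract and negative weights repel. The problem is

$$F^*=\min_{t\in\Gamma}F(t),\qquad F(t)=\sum_{i=1}^n w_i\,\Phi(a_i,t).\tag{1}$$

In case (A) this is model (10) of [5], with $p=1$ and weighted $\ell_1$ norms as gauges. Solving (1) *to accuracy $\varepsilon$* means computing $F^*$ with error at most $\varepsilon$. Implied constants may depend on the family and on fixed parameters such as $\delta$, but never on the demand.

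Let $\sigma(a,t)$ be the signed distance from $a=(x,y)$ to the placed curve, positive outside. There is $r_0>0$ such that $\sigma$ is smooth, with bounded derivatives of each order, where $|\sigma|\le2r_0$. Moreover,

$$\Phi=\kappa\,\sigma_++(1-\kappa)\sigma,\tag{2}$$

where $v_+=\max\{0,v\}$, and $\kappa=1$ for a region and $\kappa=2$ for a curve.

We will twice use McDiarmid's inequality [16]. If changing the $i$th of several independent random variables changes a function $f$ of them by at most $c_i$, then

$$\Pr(|f-\mathbb Ef|\ge x)\le2\exp\Big(-2x^2\Big/\sum_ic_i^2\Big).\tag{3}$$

## 3. Distance to a smooth object: basic properties.

Let $0<H\le\rho$, with $\rho$ small, and put $h=H/4$. A *column* at abscissa $x$, where $|x|\le\rho$, is the set of all points $a=(x,y_a)$ with $|y_a|\le\rho$ and $y_a$ in a given coset of $H\mathbb Z$. These points are its *centers*, and there are at most $3\rho/H$ of them. Given coefficients $c_a\in[0,1]$, define

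$$T(t)=\frac1{\kappa h}\sum_ac_a\,\Delta(a,t),\qquad \Delta(a,t)=\Phi(a+(0,h),t)+\Phi(a-(0,h),t)-2\Phi(a,t).$$

Thus $-\kappa hT$ is a signed sum of distances in which each center attracts and is flanked by two repelling points. Its total absolute weight is at most $12\rho/H$.

Call $t$ *transversal* if $|\sigma(0,t)|\le4\rho$ and $\theta(t):=|\sigma_y(0,t)|\ge1/2$. Note that $\theta(t)\le1$. For such $t$ we have $|\sigma_y|\ge1/4$ on a fixed square about the origin. Over $|x|\le\rho$, the part of the curve in that square is therefore a graph $y=g(x,t)$ with $g=O(\rho)$. By implicit differentiation, each derivative of $g$ is bounded uniformly in $t$ and $\rho$.

**Proposition 3.1.** *If $t$ is not transversal, then $T(t)\le1/2+O(\rho)$. If $t$ is transversal, then*

$$T(t)=\theta(t)\sum_ac_a\Big(1-\frac{|y_a-g(x,t)|}{h}\Big)_++O(\rho),\tag{4}$$

*and at most one term of the sum is nonzero.*

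**Proof.** There are $O(\rho/h)$ centers, so an error $O(h^2)$ in each $\Delta(a,t)$ changes $T$ by $O(\rho)$. We omit $t$ from the notation.

Suppose first that $|\sigma(0)|\ge r_0$. Near the column, either $\Phi$ vanishes identically or $\Phi\ge r_0/2$. In the second case, measuring the three distances to a point of the object nearest to $a$ gives

$$\Delta(a)\le2\sqrt{\Phi(a)^2+h^2}-2\Phi(a)=O(h^2).$$

Hence $T\le O(\rho)$.

Now suppose that $|\sigma(0)|<r_0$. Taylor's formula and (2) give

$$\Delta(a)=\kappa\big(h|\sigma_y(a)|-|\sigma(a)|\big)_++O(h^2).\tag{5}$$

Call $a$ *active* if the first term on the right is positive. If $|\sigma(0)|>4\rho$, no center is active, and we are done.

Assume next that $|\sigma_y(0)|<1/2$. Let $a$ be active, and let the next active center above it be $a'$, at distance $\ell\ge4h$. Then

$$\ell|\sigma_y(a)|-O(\ell^2)\le|\sigma(a')-\sigma(a)|\le2h|\sigma_y(a)|+O(h\ell),$$

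so $|\sigma_y(a)|=O(\ell)$. The gaps $\ell$ add up to at most $2\rho$. Consequently, the active centers other than the highest contribute $O(\rho)$ to $T$. The highest contributes at most $1/2+O(\rho)$.

In the remaining case $t$ is transversal. Then $|\sigma_y(a)|=\theta+O(\rho)$ and $|\sigma(a)|=(\theta+O(\rho))\,|y_a-g(x)|$. Only a center with $|y_a-g(x)|<2h$ can be active or contribute to (4), and there is at most one. Substituting in (5) yields (4). □

The next result says that three heights of the curve can be prescribed independently. The rank condition in its proof is a form of Sogge's cinematic curvature condition [20].

**Proposition 3.2.** *There is $t_0\in\operatorname{int}\Gamma$ such that, for all small $s>0$, the map*

$$\xi(t)=\big(g(0,t),\,g(s,t),\,g(2s,t)\big)$$

*is a diffeomorphism from an open set $V_s\subset\Gamma$ onto the open cube with center $\xi(t_0)$ and half-side $s^3$. If $2s\le\rho$, every $t\in V_s$ is transversal, with $\theta(t)=1-O(\rho)$ and $g(x,t)=O(\rho^2)$ for $|x|\le\rho$.*

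**Proof.** We first find $t_0$ such that the curve passes horizontally through the origin and $t\mapsto(g,g_x,g_{xx})(0,t)$ has invertible derivative at $t_0$. Here $g$ is defined near $(0,t_0)$ by the implicit function theorem.

In case (A) the curvature is not constant, so its derivative is nonzero at some point. Move this point to the origin with horizontal tangent. Of the two possible angles, at least one lies in $(0,2\pi)$. Then

$$g(x,t_0)=\gamma_2x^2/2+\gamma_3x^3/6+O(x^4),\qquad\gamma_3\ne0.$$

The parameters $(u,\alpha)$ are local coordinates on the group of rigid motions. The infinitesimal motion $(v_1-v_3y,\ v_2+v_3x)$ changes $g$ by

$$v_2+v_3x-(v_1-v_3g)g_x=v_2+(v_3-v_1\gamma_2)x-v_1\gamma_3x^2/2+O(x^3).$$

The three coefficients vanish only if $v=0$, as required.

In case (B) take $C=(0,-1)$ and $R=1$. An infinitesimal change $(v_1,v_2,v_3)$ of $(C,R)$ changes $g$ by $(v_2+v_3)+v_1x+v_3x^2/2+O(x^3)$, and the same conclusion holds.

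The divided differences $(g[0],g[0,s],g[0,s,2s])$ are smooth in $(s,t)$, and equal $(g,g_x,g_{xx}/2)(0,t)$ at $s=0$. As functions of $t$, they therefore have local inverses on balls of a fixed radius, with Lipschitz constants independent of small $s$. Changing each coordinate of $\xi$ by less than $s^3$ changes the divided differences by $O(s)$. This yields $V_s$, lying within $O(s)$ of $t_0$. On $V_s$ we have $|g(0,t)|<s^3$, $g_x(0,t)=O(s)$, and $\theta(t)=1-O(s)$, which imply the remaining claims. □

## 4. Encoding a discrete problem in the demand.

Let $N$ be an integer, and let $p_1,\dots,p_m$ be distinct primes. Suppose that each index $i$ is assigned to a group $j(i)\in\{0,1,2\}$, and that the product of the primes in each group is at most $N$. Put $Z=\prod_i\mathbb Z/p_i\mathbb Z$.

A function $f$ on $Z$ is *$\beta$-local* if $f=f_1+\dots+f_M$ with $M\le N^\beta$, where each $f_l$ takes values in $[0,1]$ and depends only on a set $I_l$ of coordinates with $\prod_{i\in I_l}p_i\le N^\beta$.

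**Proposition 4.1.** *For every rational $\delta\in(0,1)$ there is $\beta>0$ such that the following holds when $N$ is large and all $p_i>1/\beta$. There exist placements $t(z)$ for $z\in Z$, a partition of $Z$ into at most $N^\delta$ possibly empty classes $Z_\omega$, and a number $\lambda\ge N^{-2-\delta}$, with this property. For every $\beta$-local $f$ and every $\omega$, there are a number $b$ and a demand with at most $N^{1+\delta}$ points whose objective $F$ satisfies*

$$F(t)/\lambda+b\ge\min_Zf-N^{-\beta}\qquad\text{for all }t\in\Gamma,\tag{6}$$

$$|F(t(z))/\lambda+b-f(z)|\le N^{-\beta}\qquad\text{for all }z\in Z_\omega.\tag{7}$$

*The indices $\omega$ and the numbers $\lambda,b$ are explicit. If the $f_l$ are $0$–$1$ valued and given by tables, each demand can be written down with $O(N^{1+\delta})$ operations on rationals of $O(\log N)$ bits.*

**Proof.** *Parameters.* Let $\gamma=\delta/10$, $D=\lceil2/\gamma\rceil+6$, and $\beta=\gamma/(20D^2)$. Put

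$$K=\lceil N^\beta\rceil,\quad B=(D+1)K^D,\quad A=BK,\quad W=(D+1)A+K,\quad Q=BWK^2,$$

$$s=1/\lceil N^\gamma\rceil,\qquad\rho=Ks,\qquad H=s^3/N.$$

Since $Q=O(K^{2D+3})$, for large $N$ we have $Q^{D+1}\le N^{\gamma/4}$ and $\rho\le N^{-3\gamma/4}$. It follows that

$$W(\rho+B/Q)=o(N^{-\beta}),\qquad\rho^D\le H.\tag{8}$$

*Relations among heights.* Let $E_0,\dots,E_D$ be the Lagrange polynomials for the nodes $0,\dots,D$:

$$E_j(k)=\prod_{i\ne j}\frac{k-i}{j-i}=(-1)^{D-j}\binom kj\binom{k-j-1}{D-j}.$$

They take integer values at integers, and $\sum_j|E_j(k)|\le B$ for $0\le k\le K$. For a vector $v=(v_0,\dots,v_D)$, write $v(k)=\sum_jE_j(k)v_j$, so that $v(j)=v_j$ for $j\le D$. The denominators of the $E_j$ are invertible modulo any prime $p>D$. Hence, for $X\in\mathbb Z^{D+1}$ and $0\le j\le D$,

$$k\equiv j\pmod p\quad\Longrightarrow\quad X(k)\equiv X_j\pmod p.\tag{9}$$

For transversal $t$, put $Y_j=g(js,t)/H$ for $0\le j\le D$. The remainder formula for interpolation on $[0,\rho]$, together with (8), gives

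$$g(ks,t)/H=Y(k)+O(\rho^{D+1}/H)=Y(k)+O(\rho),\qquad0\le k\le K.\tag{10}$$

*The demand.* Let $\omega$ range over $\{0,1/Q,\dots,(Q-1)/Q\}^{D+1}$. By *column $k$* we mean the column at abscissa $ks$ whose centers have heights $H(\omega(k)+\ell)$ with $\ell\in\mathbb Z$. We call $\ell$ the *label* of the center.

For $0\le j\le D$, let $T_j$ be the function of column $j$ with all coefficients equal to $1$.

For $1\le l\le M$, use the Chinese remainder theorem to choose $k_l\in[0,K]$ with $k_l\equiv j(i)\pmod{p_i}$ for all $i\in I_l$. Let $T'_l$ be the function of column $k_l$ in which the center with label $\ell$ has coefficient

$$1-f_l\big((\ell\bmod p_i)_{i\in I_l}\big).$$

Columns are allowed to coincide. Define

$$\Psi=A\sum_{j=0}^DT_j+\sum_{l=1}^MT'_l,\qquad\lambda=\frac{\kappa H^2}{48W\rho},\qquad F=-\lambda\Psi,\qquad b=(D+1)A+M.$$

The signed sum of distances $-\kappa h\Psi$ has total absolute weight at most $12W\rho/H$, so $F$ is the objective of a demand. It has $O(K\rho/H)=O(N^{1+3\gamma})$ points. Since $W\rho\to0$, we have $\lambda\ge H^2\ge N^{-2-\delta}$. The last assertion of the proposition is clear from these formulas.

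*Proof of (6).* By (8), it suffices to show that

$$\Psi(t)\le(D+1)A+(M-\min f)+O(W\rho).\tag{11}$$

Note that $M-\min f\ge0$. If $t$ is not transversal, Proposition 3.1 gives $\Psi(t)\le b/2+O(W\rho)$, and $b/2\le(D+1)A$.

If $t$ is transversal, write $Y=\omega+X+e$ with $X\in\mathbb Z^{D+1}$ and $|e_j|\le1/2$. By (4),

$$T_j(t)\le(1-4|e_j|)_++O(\rho),\qquad T'_l(t)\le1+O(\rho).$$

If some $|e_j|>1/(4B)$, then $\Psi(t)\le(D+1)A-A/B+M+O(W\rho)$. This proves (11), because $A/B=K\ge M$.

Otherwise $|e(k)|\le1/4$ for $0\le k\le K$. By (10), $g(k_ls,t)/H$ is then within $1/4+O(\rho)$ of $\omega(k_l)+X(k_l)$. So only the center with label $X(k_l)$ can contribute to the sum in (4) for $T'_l$. Define $z\in Z$ by $z_i=X_{j(i)}\bmod p_i$. By (9), that center has coefficient $1-f_l(z)$. Summing over $l$ proves (11).

*Proof of (7).* Given $z$, choose integers $X_0,X_1,X_2$ such that

$$X_{j(i)}\equiv z_i\pmod{p_i}\ \text{ for all }i,\qquad|X_j-g(js,t_0)/H|\le N/2.$$

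Since $HN=s^3$, Proposition 3.2 provides $t(z)\in V_s$ with $Y_j=X_j$ for $j=0,1,2$. For $3\le j\le D$, put $X_j=\lfloor Y_j\rfloor$. Obtain $\omega$ by rounding each coordinate of $Y-X$ down to a multiple of $1/Q$, and assign $z$ to $Z_\omega$. None of these choices involves $f$.

By (10), $g(ks,t(z))/H$ is within $B/Q+O(\rho)$ of $\omega(k)+X(k)$. Since $g=O(\rho^2)$, column $k$ does contain a center with label $X(k)$. Now (4), (9), and $\theta=1-O(\rho)$ give

$$T_j(t(z))=1+O(\rho+B/Q),\qquad T'_l(t(z))=1-f_l(z)+O(\rho+B/Q).$$

Summing and using (8), we obtain (7). □

**Remark 4.1.** The demands just constructed do not depend on the object, since $\kappa$ cancels in $F$. The same point sets are hard for all shapes.

## 5. Obtaining the lower bounds.

### 5.1. DC cuts.

A *cut* is a convex set $\Omega\subset\Gamma$ together with a concave function $L$ on $\Omega$ such that $F-L$ is convex and nonnegative on $\Omega$. If $F=F^+-F^-$ is any DC decomposition on $\Omega$, replacing $F^+$ by an affine minorant produces a cut.

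An *$\varepsilon$-certificate* is a family of cuts such that each $t\in\Gamma$ belongs to the domain of some cut with $L(t)\ge F^*-\varepsilon$. The covering method used in [5] adds one cut per iteration, and holds a certificate when it stops. Branch and bound with linearized DC bounds also stops with a certificate.

**Proposition 5.1.** *In cases (A) and (B), for every small $\varepsilon>0$ there is a demand with $O(\varepsilon^{-1/2})$ points for which every $\varepsilon$-certificate has $\Omega(\varepsilon^{-3/2})$ cuts.*

**Proof.** Let $\rho=2s$. Take three columns, at abscissas $0,s,2s$, with heights in $H\mathbb Z$ and all coefficients equal to $1$. Let $\Psi$ be the sum of their functions. By Propositions 3.1 and 3.2, we can fix $s$ so that, for all small $H$, we have $\Psi\le3.01$ on $\Gamma$ and

$$\Big|\Psi(t)-\sum_{j=0}^2\big(1-4\operatorname{dist}(\xi_j(t)/H,\mathbb Z)\big)_+\Big|\le0.01\qquad\text{on }V_s.\tag{12}$$

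With $\lambda=\kappa H^2/(144\rho)$, the function $F=-\lambda\Psi$ is the objective of a demand with $O(1/H)$ points. Choose $H$ so that $\lambda=10\varepsilon$.

Call $t\in V_s$ a *well* if $\xi(t)\in H\mathbb Z^3$ and $\|\xi(t)-\xi(t_0)\|_\infty\le s^3/2$. There are $\Omega(H^{-3})$ wells, at mutual distances $\Omega(H)$. It suffices to show that two wells $t,t'$ at which the same cut satisfies $L\ge F^*-\varepsilon$ are at distance $O(H)$.

At both wells $F-L\le0.12\lambda$. By convexity, $0\le F-L\le0.12\lambda$ on the segment joining them. Parametrize this segment as $t+\tau v$, with $v$ scaled so that $c=\xi'(t)v/H$ has maximum norm $1$. Then $\|v\|=O(H)$. If $\|t'-t\|$ exceeds a suitable constant times $H$, the segment includes the range $0\le\tau\le10^4+1$. On this range it stays in $V_s$, and

$$\xi(t+\tau v)/H=\xi(t)/H+\tau c+O(H).$$

One coordinate of $c$ equals $\pm1$. By Dirichlet's approximation theorem, there is an integer $k\in[1,10^4]$ such that the other two coordinates of $kc$ are within $0.01$ of integers. By (12), $\Psi\ge2.9$ at $\tau=k$, while $\Psi\le2.01$ at $\tau=k\pm1/2$. Hence $L\le-2.9\lambda$ at $k$ and $L\ge-2.13\lambda$ at $k\pm1/2$. This contradicts the concavity of $L$. □

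For convex $S$, the decomposition in [5, Proposition 5.1] has components with Lipschitz constants independent of the demand. In case (B), so does the one obtained from (2). By Dudley's theorem, Proposition 5.1 is sharp up to a constant factor in these cases.

### 5.2. Linear programs.

One may also try to convexify the problem by adding variables. A *linear model of accuracy $\varepsilon$* consists of a polyhedron $\mathcal P$, of any dimension, and a map $\zeta\colon\Gamma\to\mathcal P$. Both are independent of the demand. For every demand there must be an affine function $\ell$ such that

$$|\ell(\zeta(t))-F(t)|\le\varepsilon\ \text{ on }\Gamma,\qquad\ell\ge F^*-\varepsilon\ \text{ on }\mathcal P.$$

The *size* of the model is the number of inequalities describing $\mathcal P$. For instance, the simplex over a grid of candidate placements gives size $O(\varepsilon^{-3})$.

This is the framework of Yannakakis [22] and Chan et al. [6]. The next proposition adapts known ideas: the function $(1-\chi)^2$ of Fiorini et al. [10], a random choice of instance as in [6], and a decomposition into spread pieces in the spirit of Göös et al. [12].

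**Proposition 5.2.** *Fix $m\ge2$. Let $Z'\subset Z_1\times\dots\times Z_m$, where the $Z_i$ are finite sets and $\nu=|Z'|$ is large in terms of $m$. For sets $A_i\subset Z_i$, write $\chi(z)=\#\{i\colon z_i\in A_i\}$. Let $\varphi_1,\dots,\varphi_q$ be nonnegative functions on $Z'$. Suppose that, for every choice of the $A_i$, some nonnegative combination of them is within $2^{-m-5}$ of $(1-\chi)^2$ everywhere on $Z'$. Then $q=\Omega(\nu/\log^{3m}\nu)$.*

**Proof.** Put $\Lambda=\log^2\nu$ and $\tau=\lceil\Lambda\log\nu\rceil$, and suppose that $q\tau^m\le\nu/2$.

The *mass* of a function is the sum of its values. A *slice* is its restriction to a set $\{z_i=v\}$. Call a function *spread on* $J\ne\emptyset$ if the coordinates outside $J$ are constant on its support, and each slice with $i\in J$ carries at most a fraction $1/\Lambda$ of its mass.

Decompose each $\varphi_r$ recursively, starting with $J=\{1,\dots,m\}$. If $J=\emptyset$, the current function is supported on one point and is kept as a *point piece*. Otherwise, as long as some slice with $i\in J$ carries more than a fraction $1/\Lambda$ of the remaining mass, remove that slice and process it with $J\setminus\{i\}$. Do this at most $\tau$ times. What remains is either spread on $J$, or has at most a fraction $(1-1/\Lambda)^\tau\le1/\nu$ of the mass before the removals. In the second case discard it.

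Each $\varphi_r$ yields at most $\tau^m$ point pieces and at most $\tau^m$ spread pieces. At most a fraction $m/\nu$ of its mass is discarded. The set $Z''$ of points that support no point piece has at least $\nu/2$ elements.

Choose the sets $A_i$ independently and uniformly at random. Consider a nonzero piece spread on $J$ and a pattern in $\{0,1\}^J$. The fraction of its mass on which $(\mathbf 1[z_i\in A_i])_{i\in J}$ equals this pattern has mean $2^{-|J|}$. Changing whether $v\in A_i$ changes this fraction by at most the relative mass of the slice $\{z_i=v\}$. Thus (3) applies with $\sum c_i^2\le m/\Lambda$.

Since $\Lambda=\log^2\nu$, a union bound shows that, with probability $1-o(1)$, all these fractions lie between $\frac23\,2^{-|J|}$ and $\frac43\,2^{-|J|}$. In that event, each spread piece has at most twice as much mass on $\{\chi=0\}$ as on $\{\chi=1\}$. Indeed, if one of its constant coordinates lies in the corresponding $A_i$, the first mass is zero. Otherwise, compare the zero pattern with a pattern having a single $1$.

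The number of $z\in Z''$ with $\chi(z)=0$ is at most $\nu$ and has mean at least $2^{-m-1}\nu$. It is therefore at least $2^{-m-2}\nu$ with probability at least $2^{-m-2}$. Fix sets $A_i$ for which both events occur, and let $\varphi$ be the corresponding combination. Then

$$2^{-m-3}\nu\le\sum_{z\in Z'',\ \chi(z)=0}\varphi(z)\le2\sum_{\chi(z)=1}\varphi(z)+\frac m\nu\sum_{z\in Z'}\varphi(z)\le2^{-m-4}\nu+m(m^2+1),$$

which is false for large $\nu$. □

**Proposition 5.3.** *In cases (A) and (B), for every $\eta>0$ and all small $\varepsilon$, every linear model of accuracy $\varepsilon$ has size at least $\varepsilon^{-3/2+\eta}$.*

**Proof.** Fix $\delta$ and take $\beta$ from Proposition 4.1. Let $m\ge6/\beta$ be a multiple of $3$, and put $N=\lfloor\varepsilon^{-1/(2+2\delta)}\rfloor$. Choose $m$ distinct primes in $[N^{3/m}/2,\,N^{3/m}]$ and split them into three equal groups. Then $\varepsilon/\lambda\le N^{-\delta}$, and some class $Z'=Z_\omega$ has at least $2^{-m}N^{3-\delta}$ elements.

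Given sets $A_i$, put $\chi_i=\mathbf 1[z_i\in A_i]$. The function

$$f=\sum_i(1-\chi_i)+\sum_{i\ne k}\chi_i\chi_k=(1-\chi)^2+m-1$$

is $\beta$-local. Let $\ell$ be the affine function that the model assigns to the demand for $f$ and $\omega$. By (6), the affine function

$$\tilde\ell=\ell/\lambda+b-(m-1)+N^{-\beta}+N^{-\delta}$$

is nonnegative on $\mathcal P$. By Farkas' lemma, it agrees on $\mathcal P$ with a nonnegative combination of the constant $1$ and the slacks of the inequalities. By (7), $\tilde\ell(\zeta(t(z)))$ is within $2N^{-\beta}+2N^{-\delta}$ of $(1-\chi(z))^2$ on $Z'$.

The slacks at the points $\zeta(t(z))$ are nonnegative and do not depend on the $A_i$. Proposition 5.2 shows that the size is at least $N^{3-\delta-o(1)}$. Since $(3-\delta)/(2+2\delta)\to3/2$ as $\delta\to0$, the result follows. □

We do not know whether this exponent is attained by a linear model.

### 5.3. Arbitrary algorithms.

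**Proposition 5.4.** *Fix a family of type (A) or (B), and let $0<\eta<1$. Suppose that (1) can be solved to accuracy $\varepsilon$ in time $O(n^{3-\eta}+\varepsilon^{-3/2+\eta})$ for rational demands with entries of $O(\log(n/\varepsilon))$ bits. Then, for every fixed $k$, satisfiability of CNF formulas with $V$ variables and at most $V^k$ clauses, of any width, can be decided in time $O(2^{(1-\eta/6)V})$ on the same random access machine. This also holds for randomized algorithms with bounded error.*

**Proof.** We first reduce the width to $w=\lceil\sqrt V\rceil$ by Schuler's branching [19]. Given a clause with more than $w$ literals, either replace it by its first $w$ literals, or set all of those to false. A branch makes at most $V^k$ steps of the first kind and at most $V/w$ of the second. It is determined by the positions of the latter, so there are at most $(V^k+V+1)^{V/w}=2^{o(V)}$ resulting formulas. The original formula is satisfiable if and only if one of these is.

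Let $d=\lceil2\log_2V\rceil$ and $m=3\lceil V/(3d)\rceil$. For large $V$ there are $m$ distinct primes in $(2^d,2^{d+1})$. Split them into three equal groups and take

$$N=2^{(d+1)m/3}=2^{V/3+o(V)}.$$

Let the last $d$ binary digits of each $z_i$ give the values of up to $d$ variables. Every assignment then arises from some $z\in Z$. A clause of width at most $w$ involves primes whose product is at most $2^{(d+1)w}=N^{o(1)}$. Hence the number $f(z)$ of violated clauses is $\beta$-local, for any fixed $\beta$ and large $V$.

Apply Proposition 4.1 with a rational $\delta\le\eta/20$. For every $\omega$, solve the resulting instance to an accuracy $\varepsilon$ between $N^{-2-\delta}/8$ and $N^{-2-\delta}/4$. This determines $F^*/\lambda+b$ within $1/4$. If the formula is satisfiable, this quantity is at most $N^{-\beta}$ for some $\omega$, by (7). Otherwise it is at least $1-N^{-\beta}$ for all $\omega$, by (6). The total time is

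$$2^{o(V)}N^\delta\big(N^{(1+\delta)(3-\eta)}+N^{(2+\delta)(3/2-\eta)}\big)\le2^{o(V)}N^{3-4\eta/5}=O(2^{(1-\eta/6)V}).$$

For a randomized algorithm, repeat each call $O(V)$ times and take the median. □

## 6. A matching algorithm.

In this section we count real operations. Arithmetic, comparisons, roots of polynomials of bounded degree, random draws, rounding to integers of logarithmic length, and evaluation of the fixed smooth functions below all have unit cost. The algorithm alternates cutting and sampling, as in Matheny and Phillips [15]. The smaller exponent comes from shrinking the diameters of the cells as well, and from the following form of classical stratified sampling.

**Proposition 6.1.** *Consider weighted points in a fixed bounded subset of $\mathbb R^k$, with total absolute weight $W$, and $E$ functions that are $1$-Lipschitz on these points. Let $\Lambda\ge1$ and $0<\eta<1$. In time linear in the input size and the bound below, one can draw a reweighted sample of*

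$$O\big(\Lambda^{2k/(k+2)}\log(2E/\eta)\big)$$

*points, with the same total absolute weight, such that with probability at least $1-\eta$ the weighted sum of each function changes by at most $W/\Lambda$.*

**Proof.** Put $\tau=\Lambda^{-2/(k+2)}$ and $q=k\tau^{-k}\log(2E/\eta)$. Group the points by the sign of their weight and by their cell in a grid of side $\tau$. There are $O(\tau^{-k})$ groups. From a group of absolute weight $W'$, draw $\lceil qW'/W\rceil$ independent points with probabilities proportional to their absolute weights. Share the weight of the group equally among them.

Each weighted sum is estimated without bias. Each draw has absolute weight at most $W/q$, and each function varies by at most $\sqrt k\,\tau$ within a group. So (3) applies with $\sum c_i^2\le k\tau^2W^2/q$. As $\tau^2\Lambda^2=\tau^{-k}$, each function fails with probability at most $2\exp(-2q\tau^k/k)\le\eta/E$. □

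We also use three published facts about polynomials of bounded degree in three variables.

- For any $k$ such polynomials and fixed $\delta>0$, one can partition $\mathbb R^3$ into $O(k^{3+\delta})$ semialgebraic cells of bounded description complexity, on each of which every polynomial has constant sign (Chazelle et al. [8]).
- Say that a polynomial *crosses* a cell if its sign is not constant there. Given a weighted family, a random sample of $O(r\log r)$ members has the following property with probability at least $1/2$: every cell of that complexity which is crossed by more than a fraction $1/r$ of the weight is crossed by a sampled member. This is the theorem of Haussler and Welzl [13], since these ranges form a semialgebraic family and so have bounded VC dimension.
- Given a bounded set described by $k$ such polynomials, one can test it for emptiness, find the infimum of another such polynomial on it, and find a point within $\varepsilon$ of that infimum, in $k^{O(1)}$ operations (Basu et al. [3]).

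**Proposition 6.2.** *Consider case (A) with $S$ a convex region, or case (B). For every $\delta>0$, there is a randomized algorithm using $O(n+\varepsilon^{-3/2-\delta})$ operations that, with probability at least $2/3$, solves (1) to accuracy $\varepsilon$ and returns $t$ with $F(t)\le F^*+\varepsilon$.*

**Proof.** We may assume that $\delta$ is small. It suffices to obtain error $O(\varepsilon\log(1/\varepsilon))$ with $O(n+\varepsilon^{-3/2-O(\delta)})$ expected operations. We always apply Proposition 6.1 with $\eta=\varepsilon^{10}$, to functions indexed by a grid of mesh $\varepsilon$ in a box of placements. All terms of the objective are Lipschitz in $t$, so the estimates extend to the whole box with additional error $O(\varepsilon)$. The total failure probability will be $o(1)$.

*Reduction to one smooth function.* Proposition 6.1 with $k=2$ first reduces the demand to $O(\varepsilon^{-1}\log(1/\varepsilon))$ points. We then write $F$, up to $O(\varepsilon)$, as

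$$\sum_iw_i\,\psi(a_i,t)_+,\qquad\sum_i|w_i|=O(1),\tag{13}$$

where $\psi$ is a fixed smooth function and the *sites* $a_i$ lie in a bounded subset of $\mathbb R^2$.

Let $\phi$ be smooth and nondecreasing, equal to the identity on $[-r_0/2,\infty)$ and constant on $(-\infty,-r_0]$. By convexity, $\sigma$ is smooth everywhere outside the curve. Hence $\phi\circ\sigma$ is smooth, and $(\phi\circ\sigma)_+=\sigma_+$. This settles case (A).

In case (B) we have $\Phi=2\sigma_++R-\|a-C\|$. If $e_j$ is the unit vector at angle $\pi j/k$, then

$$\|v\|=(1+O(k^{-2}))\,\frac{\pi}{2k}\sum_{j=1}^{2k}\langle v,e_j\rangle_+.$$

Take $k=\lceil\varepsilon^{-1/2}\rceil$. Each $\langle a-C,e_j\rangle$ is a smooth function of $t$ and of the site $(\langle a,e_j\rangle,\pi j/k)$. Translating the sites of the three kinds of terms into disjoint squares gives (13), with $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ terms.

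*Reduction to polynomials.* Divide $\Gamma$ into $O(\varepsilon^{-3\delta})$ congruent boxes with sides of order $\varepsilon^\delta$, and treat each separately. On a box, replace $\psi(a,\cdot)$ by its tensor-product interpolant $P(a,\cdot)$ at equally spaced nodes, of degree $\lceil1/\delta\rceil$ in each variable. The error is $O(\varepsilon)$. Interpolation is linear, reproduces constants, and commutes with differentiation in $a$. By scaling, $\nabla_tP$ and $\nabla_a\nabla_tP$ are therefore bounded independently of $\varepsilon$.

*Recursion.* Fix a large integer $r$. A node at depth $j$ has a box with sides $O(r^{-j})$, a region inside that box, a polynomial $\Pi$, and a list of weighted sites. We maintain three properties:

1. The list has total absolute weight $O(r^{-j})$.
2. Each listed site satisfies $|P(a,\cdot)|=O(r^{-j})$ on the box.
3. On the region, $\Pi+\sum_{\rm list}w_aP(a,\cdot)_+$ is within $O((j+1)\varepsilon)$ of $F$.

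The implied constants do not depend on $j$. At the root, the region is the whole box and $\Pi=0$. Let $J$ be the least integer with $r^{-2J}\le\varepsilon$. A node at depth $j<J$ performs two steps.

First it samples its list. Let $t_c$ be the center of its box, and map each site to

$$\big(a,\ r^jP(a,t_c)\big)\in\mathbb R^3.$$

The images are bounded, by property 2. For every $t$ in the box, the bound on $\nabla_a\nabla_tP$ shows that $r^jP(a,t)_+$ is an $O(1)$-Lipschitz function of the image of $a$. Apply Proposition 6.1 with $k=3$ and $\Lambda_j=r^{-2j}/\varepsilon$. This leaves $O(\Lambda_j^{6/5}\log(1/\varepsilon))$ sites and adds an error $O(r^{-2j}/\Lambda_j)=O(\varepsilon)$.

Then it cuts. It draws $O(r\log r)$ of the listed polynomials according to absolute weight, and adds the $3(r+1)$ planes that bound its box and divide it into $r^3$ equal boxes. The partition for these polynomials has at most $r^{3+2\delta}$ cells when $r$ is large. The draw is repeated until every cell is crossed by at most a fraction $1/r$ of the absolute weight. Since $r$ is constant, the expected cost is linear in the length of the list.

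Each cell inside the box lies in one of the smaller boxes and defines a child. The child's region is the intersection of the cell with the parent's region. Terms whose polynomial is positive on the cell are added to $\Pi$, those whose polynomial crosses the cell form the new list, and the rest are dropped. A crossing polynomial vanishes somewhere in the smaller box, which gives property 2. Properties 1 and 3 follow from the construction.

At depth $J$ the list contributes $O(r^{-2J})=O(\varepsilon)$. So $\Pi$ approximates $F$ on the region within $O(\varepsilon\log(1/\varepsilon))$. Each region is described by $O(J)$ polynomials of bounded degree, and the regions cover $\Gamma$. We minimize $\Pi$ within $\varepsilon$ on each nonempty region, at polylogarithmic cost, and return the best placement and value.

*Cost.* Each root reads at most $O(\varepsilon^{-3/2}\log(1/\varepsilon))$ terms. Up to logarithmic factors, the remaining work for one root is

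$$\sum_{j=0}^Jr^{(3+2\delta)j}\big(r^{-2j}/\varepsilon\big)^{6/5}=O(\varepsilon^{-3/2-\delta}),$$

because $3>12/5$ makes the last term dominant. There are $O(\varepsilon^{-3\delta})$ roots, and the result follows. □

For smooth noncircular convex regions and for the circumference, the exponent $3/2$ supplied by DC optimization is thus exact for the number of cuts. It is also exact for the running time, unless CNF satisfiability admits the speedup of Proposition 5.4 in the same model of computation. Our instances use both attraction and repulsion, and we make no claim about purely attractive demand.
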